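# A short proof that James-Stein shrinkage is optimal for equivariant prediction in high-dimensional linear models

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the Gaussian linear model with $d$ predictors, $n$ observations and unknown predictor covariance, Dicker (2013) proved that a scalar multiple of least squares asymptotically minimizes out-of-sample prediction error among equivariant estimators. We give a short proof. A reflection shows that every equivariant estimator, once averaged over rotations of the sample, lies on the line spanned by the least squares estimator. One application of Jensen's inequality then bounds the mean squared distance from the true parameter to that line. For $d/n$ bounded away from 1, this improves the relative error in the theorem from $O(d^{-1/2})$ to $O(d^{-1})$. We also shorten the proof of the companion theorem for the adaptive James-Stein estimator and improve its rate from $n^{-1/2}$ to $n^{-1}$.

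**AMS 2000 subject classifications:** Primary 62J07; secondary 62C99, 62J05.

**Keywords and phrases:** Equivariance, James-Stein estimator, oracle inequality, predictive risk, random design.

## 1. Introduction

Suppose that an outcome vector $\mathbf y\in\mathbb R^n$ and an $n\times d$ matrix of predictors $X$ satisfy

$$\mathbf y=X\boldsymbol\beta+\boldsymbol\epsilon, \tag{1}$$

where $\boldsymbol\beta\in\mathbb R^d$ is unknown and $\boldsymbol\epsilon$ is noise. When no basis of the predictor space is preferred, it is natural to ask that predictions not depend on the basis. Dicker (2013) determined how well one can predict under this restriction when the data are Gaussian. His main optimality theorem (Theorem 2 there) says that an oracle James-Stein estimator, a fixed multiple of ordinary least squares (OLS), nearly attains the smallest equivariant risk. A companion result (Theorem 3 there) says that the multiple can be estimated from the data at little cost.

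The original proof of the main theorem, which is the only one we know of, first finds the exactly optimal equivariant estimator. Its shrinkage factor is a ratio of conditional expectations, and the work lies in showing that this ratio concentrates. That step uses inverse moments of noncentral $\chi^2$ variables and moment bounds for both extreme eigenvalues of a Wishart matrix.

Our proof never identifies the optimal estimator. We allow the shrinkage factor to be chosen with full knowledge of $\boldsymbol\beta$. The loss that remains is determined by the angle between $\boldsymbol\beta$ and the OLS estimator, and the squared cotangent of this angle has an elementary mean. This gives Theorem 1 below. For the adaptive estimator (Theorem 2 below) we keep Dicker's plan of expanding the risk and integrating one term by parts, but two pointwise inequalities replace his four supporting lemmas. Both theorems are stronger than the originals.

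The geometric idea comes from the normal means problem. Projecting the parameter onto the line through the observation is the classical picture behind Stein (1956), developed by Beran (1996, 2010) and Brown and Zhao (2012). In regression, the reduction to multiples of OLS appears in Dicker's proof of his Theorem 1. The multivariate $t$ law of OLS is classical (Kshirsagar, 1961), and the angle we use is equivalent to the cross-validity coefficient studied by Browne (1975). We prove what we need from these sources. Our contribution is to observe that together they give the optimality theorem directly.

Section 2 fixes notation, and Section 3 bounds equivariant risk by an angle. The two theorems are stated in Section 4 and compared with earlier results in Section 5. Section 6 contains further remarks. All results of Sections 3 and 4 are proved in the Appendices.

## 2. Notation and the statistical setting

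The rows of $X$ are iid $N(0,\Sigma)$, with $\Sigma$ positive definite, and $\boldsymbol\epsilon\sim N(0,\sigma^2I)$ is independent of $X$, with $\sigma>0$. Write $V=(\boldsymbol\beta,\Sigma,\sigma^2)$. The predictive risk of an estimator $\hat{\boldsymbol\beta}$ is

$$R_V(\hat{\boldsymbol\beta})=\sigma^{-2}E_V\{(\hat{\boldsymbol\beta}-\boldsymbol\beta)^T\Sigma(\hat{\boldsymbol\beta}-\boldsymbol\beta)\},$$

where the expectation is over both $X$ and $\boldsymbol\epsilon$. For $\eta\ge0$, let $\Theta^d(\eta^2)$ be the set of $V$ with signal-to-noise ratio $\boldsymbol\beta^T\Sigma\boldsymbol\beta/\sigma^2=\eta^2$. We call its member $V_\eta=(\eta\mathbf e_1,I,1)$ the *standard model*; here $\mathbf e_1$ is the first coordinate vector.

The OLS estimator is $\mathbf b=(X^TX)^{-1}X^T\mathbf y$. Estimators given by formulas are set to zero on the null sets where those formulas are undefined. Put $m=n-d$ and, when $m\ge2$,

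$$s=\frac d{m-1},\qquad R_*=\frac{\eta^2s}{\eta^2+s},\qquad \delta=\frac1d+\frac1m .$$

We write $\|\cdot\|$ for the Euclidean norm and $\|Y\|_p=(E|Y|^p)^{1/p}$ for a random variable $Y$. The letter $C$ denotes an absolute constant, which may change between occurrences.

## 3. Equivariance

We use the class of estimators introduced by Dicker (2013).

**Definition 1.** A measurable estimator is *LiSc* (linearly equivariant and scale invariant) if

$$\hat{\boldsymbol\beta}(\mathbf y,XA)=A^{-1}\hat{\boldsymbol\beta}(\mathbf y,X)\quad\text{and}\quad\hat{\boldsymbol\beta}(t\mathbf y,tX)=\hat{\boldsymbol\beta}(\mathbf y,X)$$

for every invertible $d\times d$ matrix $A$ and every $t>0$.

**Proposition 1.** *Let $\hat{\boldsymbol\beta}$ be LiSc and let $V\in\Theta^d(\eta^2)$.*

*(a) $R_V(\hat{\boldsymbol\beta})=R_{V_\eta}(\hat{\boldsymbol\beta})$.*

*(b) If $d\le n$ and $\theta$ is the angle between $\mathbf b$ and $\mathbf e_1$, then $R_V(\hat{\boldsymbol\beta})\ge\eta^2E_{V_\eta}(\sin^2\theta)$.*

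By part (a), the infimum of $R_V$ over LiSc estimators is the same for all $V\in\Theta^d(\eta^2)$. We denote it by $r(\eta^2)$.

## 4. James-Stein estimators

### 4.1. The oracle estimator

For $m\ge2$ and $t\ge0$, consider the LiSc estimator

$$\hat{\boldsymbol\beta}_{js}(t)=\frac t{t+s}\,\mathbf b .$$

The oracle estimator takes $t=\eta^2$. Both its risk and the law of $\theta$ follow from one representation.

**Proposition 2.** *Suppose that $d\le n$. In the standard model, $\mathbf b-\boldsymbol\beta$ has the law of $\mathbf z/\sqrt W$, where $\mathbf z\sim N(0,I_d)$ and $W\sim\chi^2_{m+1}$ are independent. Consequently, if $m\ge2$ and $V\in\Theta^d(\eta^2)$, then*

$$R_V(\mathbf b)=s\quad\text{and}\quad R_V\{\hat{\boldsymbol\beta}_{js}(\eta^2)\}=R_*.$$

The following is our form of the main optimality theorem.

**Theorem 1.** *For all $d\ge1$, $n\ge d+2$ and $\eta\ge0$,*

$$(1-3\delta)R_*\le r(\eta^2)\le R_*.$$

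### 4.2. The adaptive estimator

Dicker's adaptive estimator is $\check{\boldsymbol\beta}_{js}=\hat{\boldsymbol\beta}_{js}(\hat\eta_+^2)$, where

$$\hat\sigma^2=\frac{\|\mathbf y-X\mathbf b\|^2}{m},\qquad\hat\eta^2=\frac{\|\mathbf y\|^2}{n\hat\sigma^2}-1,\qquad\hat\eta_+^2=\max\{\hat\eta^2,0\}.$$

It is LiSc, because the transformations in Definition 1 leave $\hat\eta^2$ unchanged. The oracle improves on the risk of OLS by $s-R_*$, and the next theorem shows that adaptation costs at most a fraction $C\delta$ of this gain.

**Theorem 2.** *For all $d\ge1$, $n\ge d+25$, $\eta\ge0$ and $V\in\Theta^d(\eta^2)$,*

$$|R_V(\check{\boldsymbol\beta}_{js})-R_*|\le C\delta\,(s-R_*).$$

In the asymptotic setting of (Dicker, 2013), the two theorems read as follows.

**Corollary 1.** *Fix $\rho_+<1$. As $n\to\infty$, uniformly over $0<d/n\le\rho_+$, $\eta\ge0$ and $V\in\Theta^d(\eta^2)$,*

$$\big|R_V\{\hat{\boldsymbol\beta}_{js}(\eta^2)\}-r(\eta^2)\big|=O\left(\frac{\eta^2d/n}{\eta^2+d/n}\,d^{-1}\right), \tag{2}$$

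$$\big|R_V(\check{\boldsymbol\beta}_{js})-R_V\{\hat{\boldsymbol\beta}_{js}(\eta^2)\}\big|=O\left(\frac{d/n}{\eta^2+d/n}\,n^{-1}\right). \tag{3}$$

Theorems 2 and 3 of (Dicker, 2013) are (2) and (3) with the larger factors $d^{-1/2}$ and $n^{-1/2}$ in place of $d^{-1}$ and $n^{-1}$. In particular, if $d/n\to\rho\in(0,1)$, then $r(\eta^2)$ and the risks of both James-Stein estimators converge to $\eta^2\rho/\{\eta^2(1-\rho)+\rho\}$, uniformly in $\eta$.

## 5. Comparative analysis

### 5.1. Least squares and weak signals

Since $s-R_*>0$, Theorem 2 gives $R_V(\check{\boldsymbol\beta}_{js})<R_V(\mathbf b)$ for every $V$ once $d$ and $n-d$ exceed an absolute constant. Theorem 4 of (Dicker, 2013) states this for large $d,n$ with $d/n$ bounded away from 0 and 1.

The sharper rate also helps when the signal is weak. The bound in (3), divided by $R_*$, is $O\{1/(n\eta^2)\}$. Hence $R_V(\check{\boldsymbol\beta}_{js})/r(\eta^2)\to1$ whenever $d/n\le\rho_+$, $d\to\infty$ and $n\eta^2\to\infty$. The original bounds give this conclusion when $n^{1/2}\eta^2\to\infty$.

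### 5.2. Other equivariant problems

Marchand (1993) compared linear shrinkage with the best equivariant estimator of a normal mean. Dicker (2016) extended that comparison to ridge regression with known $\Sigma$, obtaining a gap of order $1/n$ when $d/n\to\rho\in(0,\infty)\setminus\{1\}$, by means of Brown's identity and Stam's inequality. That lower bound does not yield Theorem 1, because knowledge of $\Sigma$ strictly lowers the limiting risk when $\rho,\eta>0$. Zhang and Zhou (2026) study scale and location-scale equivariance under random design; their shrinkage results concern a single predictor.

## 6. Discussion

Our proofs do not use the exact description of the best LiSc estimator in Theorem 1 of (Dicker, 2013). We note briefly how it relates to the argument given here.

Suppose that $d>n$, and choose $\mathbf q\ne0$ with $X\mathbf q=0$. Whenever $\mathbf p^T\mathbf q\ne-1$, the matrix $A=I+\mathbf q\mathbf p^T$ is invertible and $XA=X$. Equivariance gives $A\hat{\boldsymbol\beta}=\hat{\boldsymbol\beta}$, that is, $\mathbf p^T\hat{\boldsymbol\beta}=0$. Such vectors $\mathbf p$ span $\mathbb R^d$, so $\hat{\boldsymbol\beta}=0$.

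If $d\le n$, the proof of Proposition 1 replaces an LiSc estimator of finite risk by one of the form $h\mathbf b$. The factor $h$ is invariant under rotations of the sample, rescaling and changes of basis, so it depends only on the angle between $\mathbf y$ and the column space of $X$. For $d=n$ that angle is zero and $h$ is constant. Finite risk then forces $h=0$, since $E(1/W)=\infty$. For $d<n$, $h$ is a function of $\hat\eta^2$, and minimizing the conditional risk given $\hat\eta^2$ leads to Dicker's optimal factor. The proof of Theorem 1 shows why this factor need not be analyzed: even a factor chosen with knowledge of $\boldsymbol\beta$ improves on $R_*$ by at most the fraction $3\delta$.

## Appendices

### Appendix A

*Proof of Proposition 1.* (a) Choose $B$ with $B^TB=\Sigma$ and $B\boldsymbol\beta=\sigma\eta\mathbf e_1$; a suitable orthogonal matrix times $\Sigma^{1/2}$ will do. The data $(\mathbf y/\sigma,XB^{-1})$ follow the standard model, and

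$$\hat{\boldsymbol\beta}(\mathbf y/\sigma,XB^{-1})-\eta\mathbf e_1=\sigma^{-1}B\{\hat{\boldsymbol\beta}(\mathbf y,X)-\boldsymbol\beta\}.$$

Taking expected squared norms proves (a). **From now on we work in the standard model.**

(b) We may assume that the risk is finite. With $dU$ the Haar probability measure on the $n\times n$ orthogonal matrices, let

$$\bar{\boldsymbol\beta}=\int\hat{\boldsymbol\beta}(U\mathbf y,UX)\,dU.$$

For each $U$, the pair $(U\mathbf y,UX)$ has the law of $(\mathbf y,X)$. By Fubini's theorem and Jensen's inequality, the integral converges absolutely almost surely and $E\|\bar{\boldsymbol\beta}-\boldsymbol\beta\|^2\le E\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|^2$.

Fix data for which the integral converges and $X$ has rank $d$. Let $L=\operatorname{col}(X)\cap\mathbf y^\perp$, and let $H$ be the reflection equal to $-I$ on $L$ and to $I$ on $L^\perp$. Then $H\mathbf y=\mathbf y$. Also $H$ preserves $\operatorname{col}(X)$, so $HX=XA$ for an invertible $A$. Substituting $UH$ for $U$ in the integral gives

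$$\bar{\boldsymbol\beta}=\int\hat{\boldsymbol\beta}(U\mathbf y,UXA)\,dU=A^{-1}\bar{\boldsymbol\beta}.$$

Thus $HX\bar{\boldsymbol\beta}=XA\bar{\boldsymbol\beta}=X\bar{\boldsymbol\beta}$, which means that $X\bar{\boldsymbol\beta}\perp L$. The orthogonal complement of $L$ within $\operatorname{col}(X)$ is spanned by $X\mathbf b$, the projection of $\mathbf y$. Hence $\bar{\boldsymbol\beta}$ is a multiple of $\mathbf b$. Every multiple of $\mathbf b$ is at distance at least $\eta\sin\theta$ from $\boldsymbol\beta=\eta\mathbf e_1$. $\square$

*Proof of Proposition 2.* Let $\mathbf t$ be a unit vector. Given $X$, the variable $\mathbf t^T(\mathbf b-\boldsymbol\beta)$ is centered normal with variance $\mathbf t^T(X^TX)^{-1}\mathbf t$. By rotation invariance, the law of this variance does not depend on $\mathbf t$. For $\mathbf t=\mathbf e_1$, its reciprocal is the squared distance from the first column of $X$ to the span of the other $d-1$ columns, which is $\chi^2_{m+1}$. So $\mathbf b-\boldsymbol\beta$ and $\mathbf z/\sqrt W$ have the same one-dimensional projections in law, and therefore the same law.

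If $m\ge2$, it follows that $E\mathbf b=\boldsymbol\beta$ and $E\|\mathbf b-\boldsymbol\beta\|^2=d\,E(1/W)=s$. For constant $c$, the risk of $c\mathbf b$ is then $(1-c)^2\eta^2+c^2s$. This equals $R_*$ at $c=\eta^2/(\eta^2+s)$. $\square$

*Proof of Theorem 1.* The upper bound holds because the oracle estimator is LiSc. The lower bound is trivial for $d\le3$, so let $d\ge4$. By Proposition 2 and independence,

$$E\cot^2\theta=E\,\frac{(\eta\sqrt W+z_1)^2}{z_2^2+\cdots+z_d^2}=\frac{(m+1)\eta^2+1}{d-3}.$$

Proposition 1 (b) and Jensen's inequality give

$$r(\eta^2)\ge E\,\frac{\eta^2}{1+\cot^2\theta}\ge\frac{(d-3)\eta^2}{(m+1)\eta^2+d-2}.$$

Since $R_*=d\eta^2/\{(m-1)\eta^2+d\}$, the last expression is at least

$$\frac{d-3}d\cdot\frac{m-1}{m+1}\,R_*\ge(1-3\delta)R_*.\qquad\square$$

*Proof of Theorem 2.* Put $\boldsymbol\xi=\mathbf b-\boldsymbol\beta$ and

$$c=\frac{\eta^2}{\eta^2+s},\qquad K=\frac{\eta^2+s}{\hat\eta_+^2+s},\qquad T=\frac{\|\boldsymbol\xi\|^2}s,\qquad M=\frac{\|\mathbf b\|^2}{\eta^2+s}. \tag{4}$$

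Then

$$\check{\boldsymbol\beta}_{js}-\boldsymbol\beta=(c\mathbf b-\boldsymbol\beta)-(1-c)(K-1)\mathbf b,$$

and, because $(1-c)\eta^2=cs$,

$$\mathbf b^T(c\mathbf b-\boldsymbol\beta)=cs(T-1)+(2c-1)\boldsymbol\beta^T\boldsymbol\xi.$$

Expand the squared loss, use $E\boldsymbol\xi=0$, and divide by $s-R_*=(1-c)s$ to obtain

$$\frac{R_V(\check{\boldsymbol\beta}_{js})-R_*}{s-R_*}=E\{(K-1)^2M\}-2c\,E\{(K-1)(T-1)\}-\frac{2(2c-1)}s\,E(K\boldsymbol\beta^T\boldsymbol\xi). \tag{5}$$

By Proposition 2, $ET=1$ and $ET^2=(1+2/d)(m-1)/(m-3)$. Hence $\|T-1\|_2\le C\sqrt\delta$. Since $M\le2+2T$, we also have $\|M\|_2\le C$.

Lemma B1 below gives $\|K-1\|_4\le C\sqrt\delta$. By the Cauchy-Schwarz inequality, the first two terms on the right of (5) are at most $C\delta$ in absolute value. The same lemma bounds the third by $C/(ns)\le C/d\le C\delta$. $\square$

*Proof of Corollary 1.* Let $\kappa=2/(1-\rho_+)$. For large $n$ we have $m\ge25$ and $m-1\ge n/\kappa$. Therefore $d/n\le s\le\kappa d/n$ and $\delta=n/(dm)\le\kappa/d$. Substitute these bounds in Theorems 1 and 2, noting that $s-R_*=s^2/(\eta^2+s)$. $\square$

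### Appendix B

This appendix is needed only for the adaptive estimator.

**Lemma B1.** *In the standard model with $m\ge25$, and with the notation (4),*

$$\|K-1\|_4\le C\sqrt\delta\quad\text{and}\quad|E(K\boldsymbol\beta^T\boldsymbol\xi)|\le C/n.$$

*Proof.* Define

$$a=\frac{\|X\mathbf e_1\|^2}n,\qquad u=\frac{\|X\boldsymbol\xi\|^2}d,\qquad v=\hat\sigma^2,\qquad N=\frac{\boldsymbol\epsilon^TX\mathbf e_1}{\|X\mathbf e_1\|}.$$

The vector $X\boldsymbol\xi$ is the projection of $\boldsymbol\epsilon$ onto $\operatorname{col}(X)$. Thus $a,u,v$ have the laws $\chi_k^2/k$ with $k=n,d,m$, respectively, and $N\sim N(0,1)$. The conditional law of $(u,v)$ given $X$ does not depend on $X$, so $(u,v)$ is independent of $a$. For $Q\sim\chi^2_k/k$ we use the standard moments

$$\|Q-1\|_{12}\le\frac C{\sqrt k}\quad(k\ge1),\qquad EQ^{-12}=\prod_{j=1}^{12}\frac k{k-2j}\le C\quad(k\ge25). \tag{6}$$

Since $\|\mathbf y\|^2=\|X\mathbf b\|^2+mv$,

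$$v\Big(\hat\eta^2+\frac dn\Big)=\frac{\|X\mathbf b\|^2}n=\eta^2a+2\eta N\sqrt{\frac an}+\frac dn\,u. \tag{7}$$

We draw two pointwise inequalities from (7), using $d/n\le s$. First,

$$\eta^2a=\frac{\|X\mathbf b-X\boldsymbol\xi\|^2}n\le2v\Big(\hat\eta^2+\frac dn\Big)+\frac{2d}n\,u\le2(u+v)(\hat\eta_+^2+s).$$

Hence $K\le1+2(u+v)/a$, and $\|K\|_{12}\le C$ by (6) and independence.

Second, subtract $v(\eta^2+d/n)$ from (7). Because $|\hat\eta_+^2-\eta^2|\le|\hat\eta^2-\eta^2|$ and $2\eta/\sqrt n\le(\eta^2+s)/\sqrt d$, we get

$$|K-1|=K\,\frac{|\hat\eta_+^2-\eta^2|}{\eta^2+s}\le K\cdot\frac1v\cdot\Big(|a-v|+|u-v|+|N|\sqrt{a/d}\Big).$$

The three factors on the right have $L^{12}$ norms at most $C$, $C$ and $C\sqrt\delta$. Hölder's inequality proves the first claim.

For the second claim, write $\boldsymbol\beta^T\boldsymbol\xi=\mathbf w^T\boldsymbol\epsilon$, where $\mathbf w=X(X^TX)^{-1}\boldsymbol\beta\in\operatorname{col}(X)$. With $X$ fixed, moving $\boldsymbol\epsilon$ in the direction $\mathbf w$ leaves $v$ unchanged and changes $\|X\mathbf b\|^2$ at the rate $2\mathbf w^TX\mathbf b=2\boldsymbol\beta^T\mathbf b$. Along each such line $K$ is bounded and Lipschitz. By (7), its derivative satisfies, almost everywhere,

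$$|\partial_{\mathbf w}K|\le\frac{K^2}{\eta^2+s}\cdot\frac{2|\boldsymbol\beta^T\mathbf b|}{nv}\le\frac{2K^2\sqrt M}{nv}.$$

Gaussian integration by parts (Stein's lemma), conditionally on $X$, gives $E(K\mathbf w^T\boldsymbol\epsilon)=E(\partial_{\mathbf w}K)$. Since $EM=1$, Hölder's inequality yields

$$|E(K\boldsymbol\beta^T\boldsymbol\xi)|\le\frac2n\,\|K\|_{12}^2\,\|1/v\|_{12}\,\|\sqrt M\|_2\le\frac Cn.\qquad\square$$

## References

Beran, R. (1996). Stein estimation in high dimensions: A retrospective. In *Research Developments in Probability and Statistics: Festschrift in Honor of Madan L. Puri*. VSP.

Beran, R. (2010). The unbearable transparency of Stein estimation. In *Nonparametrics and Robustness in Modern Statistical Inference and Time Series Analysis*. IMS Collections **7** 25–34.

Brown, L. D. and Zhao, L. H. (2012). A geometrical explanation of Stein shrinkage. *Statistical Science* **27** 24–30.

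Browne, M. W. (1975). Predictive validity of a linear regression equation. *British Journal of Mathematical and Statistical Psychology* **28** 79–87.

Dicker, L. H. (2013). Optimal equivariant prediction for high-dimensional linear models with arbitrary predictor covariance. *Electronic Journal of Statistics* **7** 1806–1834.

Dicker, L. H. (2016). Ridge regression and asymptotic minimax estimation over spheres of growing dimension. *Bernoulli* **22** 1–37.

Kshirsagar, A. M. (1961). Some extensions of the multivariate $t$-distribution and the multivariate generalization of the distribution of the regression coefficient. *Proceedings of the Cambridge Philosophical Society* **57** 80–85.

Marchand, E. (1993). Estimation of a multivariate mean with constraints on the norm. *Canadian Journal of Statistics* **21** 359–366.

Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. In *Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability* **1** 197–206.

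Zhang, Z. and Zhou, H. (2026). The equivariance criterion in a linear model for random-$X$ cases. Preprint, arXiv:2609.16897.
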